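\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Mem}{\textsc{Membership}}
\newcommand{\Paid}{\textsc{Paid}}

\title{Core Imputations of $b$-Matching Games:\\ Blossom Duals and a Capacity Dichotomy for Bipartite Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vazirani characterized the players and teams that are rewarded by the core of the assignment game. His characterizations do not extend to $b$-matching games, whose cores contain imputations that come from no optimal dual solution, and he asked what produces these imputations. We prove the following for both the constrained game (an edge is used at most once) and the unconstrained game.
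\begin{enumerate}
\item Call a game \emph{thin} if each edge has an end of capacity one or two ends of capacity two. The core of a thin game, when non-empty, consists exactly of the payoffs of the optimal duals of an LP with blossom inequalities having at most one tooth. This gives exact characterizations for players and teams.
\item In a bipartite game with arbitrary capacities and a unique optimal $b$-matching, a player is paid by some core imputation if and only if that player is matched.
\item Fix a finite set of allowed capacities for each side of a bipartite graph. Either all the resulting games are thin, after removing a common factor in the unconstrained case, or core membership is co-NP-complete.
\end{enumerate}
In the hard classes, deciding whether a given player is ever paid is also co-NP-complete for the constrained game, even with exactly two optimal $b$-matchings. For the unconstrained game we prove co-NP-completeness of this question when both sides allow a capacity above an absolute constant, again after removing the common factor.
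\end{abstract}

\section{Introduction}

The core of a cooperative game consists of the ways of sharing its worth that leave no coalition better off on its own. For the assignment game, Shapley and Shubik \cite{SS71} identified the core with the set of optimal solutions of the dual of the matching LP. Vazirani \cite{Vaz22} combined this with complementarity to determine whom the core rewards. A player is paid by some core imputation exactly when every maximum weight matching covers that player. A team receives just its own worth under all core imputations exactly when some maximum weight matching uses it.

The same paper considers bipartite $b$-matching games, in which player $i$ may be matched $b_i$ times. In the tennis club of \cite{EK01,Vaz22}, a player now has time for $b_i$ tournaments. A doubles team may enter only one of them in the \emph{constrained} game, and several in the \emph{unconstrained} game. Optimal duals still give core imputations, but not all of them, and so the two characterizations are lost. Three questions remain, the first being the main open problem of \cite{Vaz22}.
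\begin{enumerate}
\item What structure produces the other core imputations?
\item Which players and teams are rewarded when the entire core is considered?
\item For which capacities do these questions have efficiently checkable answers?
\end{enumerate}

We answer the first question for \emph{thin} games, those in which $(b_i-1)(b_j-1)\le 1$ for every edge $ij$. They include assignment games, matching games on general graphs, many-to-one games and all games with $b\le2$, in particular the example that prompted the question. The missing imputations come from blossom inequalities. In a bipartite graph these cut off no fractional $b$-matching, yet they enlarge the dual. If a blossom has at most one tooth, its dual variable can be paid to each player of its handle, and every core imputation arises in this way (Theorem~\ref{thm.core}).

The second question then has an exact answer. In a thin bipartite game, a player is paid sometimes if and only if either every optimal $b$-matching saturates the player, or the player lies in the handle of a blossom that every optimal $b$-matching fills. Theorem~\ref{thm.paid} proves this, together with its counterpart for teams and its form for general graphs. For $b\equiv1$ it gives back the two characterizations of \cite{Vaz22}. Theorem~\ref{thm.nondeg} handles bipartite games with arbitrary capacities, provided the optimal $b$-matching is unique.

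For the third question, we fix a finite set of allowed capacities on each side of the bipartition. Theorem~\ref{thm.dich} shows that, up to a scaling of the unconstrained game, core membership is co-NP-complete in every class that is not thin. So, among these classes, Theorem~\ref{thm.core} covers all those whose core imputations have short certificates, unless NP${}={}$co-NP. In the constrained game the same boundary governs whether a player is ever paid, and two optimal $b$-matchings already make this hard. In the unconstrained game we prove that this question is hard for large constant capacities, but we do not locate its exact boundary.

\section{Related Works}

Deng, Ibaraki and Nagamochi \cite{DIN99} extended the Shapley--Shubik theorem to packing games with unit right-hand sides. The ordinary dual also describes the whole core of the unconstrained bipartite game when all capacities are equal \cite{Vaz22,Vaz23}, and Du et al.\ \cite{DFL26} recently generalized this to nonlinear objectives. For arbitrary capacities, core imputations derived from duals go back to Owen \cite{Owe75}, Sotomayor \cite{Sot92} and S\'anchez-Soriano et al.\ \cite{SLG01}. The many-to-one case is classical, see for instance \cite{KC82}. N\'u\~nez and Rafels \cite{NR08} determined the dimension of the core of the assignment game.

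The work closest to our positive results concerns the constrained game with $b\le2$. Bir\'o, Kern, Paulusma and Wojuteczky \cite{BKPW18} gave a polynomial time membership test. Sanit\`a and Verberk \cite{SV24} repaired its proof and obtained a compact extended formulation of the core. We take from these papers the idea of treating blocking coalitions as circuits of an auxiliary graph, and our main tool is Seymour's description of the cone of circuits \cite{Sey79}. Blossom inequalities are due to Edmonds \cite{Edm65}. We do not claim polynomial time solvability for $b\le 2$ as new; see the survey \cite{BBJ22}. Our additions are the description of the core by blossom duals, for both versions at once, and the resulting characterizations for players and teams.

Core membership is known to be co-NP-complete for the constrained bipartite game with $b\equiv3$ \cite{BKPW18}. Gangam, Taherijam and Vazirani \cite{GTV25} proved co-NP-completeness for the unconstrained game, as conjectured in \cite{Vaz22}. Their reduction is from knapsack and needs unbounded capacities and weights. Ours needs capacities at most two on one side and three on the other, and weights at most $12$. Heavy pendant edges, which we use to adjust capacities, also appear in \cite{GTV25}. We know of no earlier hardness result for deciding whether a player of a bipartite $b$-matching game is ever paid.

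\section{The Core of Thin $b$-Matching Games}

\subsection{Definitions and Preliminary Facts}

Let $G=(N,E)$ be a simple graph with positive rational edge weights $w$ and positive integer capacities $b$. Vertices are \emph{players} and edges are \emph{teams}. If $G$ is bipartite, its sides are $U$ and $V$. For $S\subseteq N$, let $E[S]$ be the set of edges inside $S$, let $\delta(S)$ be the set of edges leaving $S$, and let $\one_S$ be the incidence vector of $S$. We write $x(F)=\sum_{e\in F}x_e$, and similarly for other vectors.

\begin{definition}
For $e=ij$, put $c_e=1$ in the \emph{constrained} game and $c_e=\min(b_i,b_j)$ in the \emph{unconstrained} game. A \emph{$b$-matching} is an integer vector $x$ with $0\le x\le c$ and $x(\delta(i))\le b_i$ for all $i$. It \emph{saturates} $i$ if $x(\delta(i))=b_i$. The \emph{worth} $p(S)$ of a coalition $S$ is the maximum weight of a $b$-matching of $G[S]$. An \emph{imputation} is a vector $y\ge0$ with $y(N)=p(N)$. It is in the \emph{core} if $y(S)\ge p(S)$ for all $S$.
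\end{definition}

The constraints for singletons already imply $y\ge 0$.

\begin{definition}
A coalition $S$ is \emph{fairly paid in $y$} if $y(S)=p(S)$. It is \emph{always fair} if it is fairly paid in every core imputation. A player $q$ is \emph{paid sometimes} if $y_q>0$ for some core imputation $y$, and is \emph{never paid} otherwise.
\end{definition}

We use two standard facts \cite{Sch86}. The first is \emph{integrality}: in a bipartite graph, the linear inequalities defining $b$-matchings describe an integral polytope. The second is \emph{strict complementarity}, for an LP that has an optimum. A dual variable is positive in some optimal dual solution if and only if its constraint is tight in all optimal primal solutions. Likewise, a dual constraint is slack in some optimal dual solution if and only if its variable vanishes in all optimal primal solutions. By averaging, a single optimal dual has all of these strict inequalities.

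\begin{theorem}[Seymour \cite{Sey79}]\label{thm.seymour}
A non-negative function $f$ on the edges of a loopless multigraph is a non-negative combination of incidence vectors of circuits if and only if $2f(e)\le f(D)$ for every cut $D$ and every $e\in D$. Here two parallel edges count as a circuit.
\end{theorem}

\subsection{The first question: The origin of core imputations}

\begin{definition}
A game is \emph{thin} if $(b_i-1)(b_j-1)\le1$ for all $ij\in E$. Let $N_1$, $N_2$ and $N_3$ be the sets of players of capacity one, two and at least three.
\end{definition}

In a thin game, all neighbors of a player of $N_3$ lie in $N_1$.

\begin{definition}
A \emph{blossom} $B$ of a thin game consists of a \emph{handle} $H_B$ and a \emph{tooth} $F_B\subseteq\delta(H_B)$. The handle is a non-empty subset of $N_2$ or a single player of $N_3$. The tooth is either one edge $e$ with $c_e=1$, or a possibly empty set of edges having a common end in $N_1$. We put $E_B=E[H_B]\cup F_B$.
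\end{definition}

Let $K$ be the cone of pairs $(s,x)\in\mathbb R^N\times\mathbb R^E$ satisfying
\begin{equation}\label{eq.cone}
x\ge0,\qquad x(\delta(i))\le b_is_i\quad\forall i\in N,\qquad x(E_B)\le s(H_B)\quad\forall\text{ blossoms }B.
\end{equation}
A \emph{configuration} is a pair $(\one_S,x)$ in which $x$ is a $b$-matching of $G[S]$.

\begin{lemma}\label{lem.cone}
In a thin game, $K$ is the cone generated by the configurations.
\end{lemma}

\begin{proof}
Let $(\one_S,x)$ be a configuration and $B$ a blossom with handle $H$. By the definition of a tooth, $x(F_B)\le1$. If $H\subseteq N_2$, counting degrees gives $2x(E[H])+x(F_B)\le2|H\cap S|$. Hence $2x(E_B)\le 2|H\cap S|+1$, and since $x$ is integral, $x(E_B)\le|H\cap S|$. If $H=\{i\}\subseteq N_3$, then $x(E_B)=x(F_B)$ is at most one, and is zero when $i\notin S$. So configurations lie in $K$.

Conversely, let $(s,x)\in K$. We first remove the players of $N_3$. For $i\in N_3$ we have $0\le x_e\le s_i$ on $\delta(i)$ and $x(\delta(i))\le b_is_i$. By integrality, the restriction of $x$ to $\delta(i)$ is a non-negative combination, of total weight $s_i$, of stars with center $i$ and at most $b_i$ edges. Subtract the corresponding configurations. For each neighbor $a\in N_1$, this lowers $s_a$ and $x(\delta(a))$ equally. No handle contains $a$, so the remainder satisfies (\ref{eq.cone}) on $G-i$. We may therefore assume $N_3=\emptyset$. By subtracting multiples of $(\one_{\{a\}},0)$, we may also assume $s_a=x(\delta(a))$ for all $a\in N_1$.

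Build a multigraph on $N$ and a new vertex $r$, with edge values $f$, as follows.
\begin{itemize}
\item Each $e\in E$ gives $c_e\in\{1,2\}$ parallel edges, each of value $x_e/c_e$.
\item Each $i\in N_2$ is joined to $r$ by two parallel edges, each of value $s_i-x(\delta(i))/2$.
\item Each $a\in N_1$ is joined to $r$ by one edge of value $s_a$.
\end{itemize}
The edges at any $i\in N$ have total value $2s_i$. So the cut defined by $X\subseteq N$ has value
\[\varphi(X)=2s(X)-2x(E[X]).\]
Deleting a player $a\in N_1$ from $X$ does not increase $\varphi$, because $x(\delta(a))=s_a$.

Let $e$ be an edge of this cut. We show that $2f(e)\le\varphi(X)$. This is clear if $e$ has a parallel copy. Otherwise let $i$ be the end of $e$ in $X$, and let $H=X\cap N_2$. If $i\in N_2$, then $e$ is an edge of $G$ with $c_e=1$, so $\{e\}$ is a tooth for $H$ and
\[\varphi(X)\ge\varphi(H)=2\bigl(s(H)-x(E[H])\bigr)\ge2x_e.\]
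If $i\in N_1$, then either $H$ is empty or the edges from $H$ to $i$ form a tooth. In both cases
\[\varphi(X)\ge\varphi(H+i)=2s_i+2\bigl(s(H)-x(E[H+i])\bigr)\ge2s_i\ge2f(e).\]

By Theorem~\ref{thm.seymour}, $f$ is a combination of circuits $C$ with coefficients $\lambda_C>0$. The circuits through $i\in N$ have total coefficient $s_i$. For $a\in N_1$ this equals $f(ar)$, so each of these circuits through $a$ uses the edge $ar$. Let $S_C$ be the set of players on $C$, and let $x^C_e$ be the number of copies of $e\in E$ on $C$. Then $x^C$ has degree at most one on $N_1$ and at most two on $N_2$, so $(\one_{S_C},x^C)$ is a configuration. Finally, $(s,x)=\sum_C\lambda_C(\one_{S_C},x^C)$.
\end{proof}

Setting $s=\one_N$ in (\ref{eq.cone}) gives the primal LP
\begin{equation}\label{eq.primal}
\max\{\,w\cdot x:\ x\ge0,\quad x(\delta(i))\le b_i\ \ \forall i,\quad x(E_B)\le|H_B|\ \ \forall B\,\}.
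\end{equation}
Its dual is
\begin{equation}\label{eq.dual}
\min\Bigl\{\,\sum_ib_i\pi_i+\sum_B|H_B|z_B:\ \pi,z\ge0,\quad \pi_i+\pi_j+\sum_{B:\,ij\in E_B}z_B\ge w_{ij}\ \ \forall ij\in E\,\Bigr\}.
\end{equation}
The \emph{payoff} of a dual solution $(\pi,z)$ is the vector $y$ given by
\[y_i=b_i\pi_i+\sum_{B:\,i\in H_B}z_B.\]

\begin{theorem}\label{thm.core}
A thin game, constrained or unconstrained, has a non-empty core if and only if LP (\ref{eq.primal}) has optimum $p(N)$. In that case the core is exactly the set of payoffs of optimal solutions of LP (\ref{eq.dual}). If $G$ is bipartite, the condition holds, and the optimal solutions of (\ref{eq.primal}) are the convex combinations of maximum weight $b$-matchings.
\end{theorem}

\begin{proof}
Let $(\pi,z)$ be dual feasible, with payoff $y$ and slack $\mu_e\ge0$ on edge $e$. For all $(s,x)$,
\begin{equation}\label{eq.identity}
y\cdot s-w\cdot x=\sum_i\pi_i\bigl(b_is_i-x(\delta(i))\bigr)+\sum_Bz_B\bigl(s(H_B)-x(E_B)\bigr)+\sum_e\mu_ex_e.
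\end{equation}
Applying this to configurations gives $y(S)\ge p(S)$ for all $S$.

Conversely, suppose $y(S)\ge p(S)$ for all $S$. The linear form $y\cdot s-w\cdot x$ is non-negative on configurations, and so on $K$ by Lemma~\ref{lem.cone}. By Farkas' lemma it can be written as in (\ref{eq.identity}) with $\pi,z,\mu\ge0$. Comparing coefficients of $x$ shows that $(\pi,z)$ is dual feasible. Comparing coefficients of $s$ shows that its payoff is $y$. The objective value of a dual solution is $y(N)$, so the first two assertions follow by LP duality.

The constraints of (\ref{eq.primal}) hold for all $b$-matchings, and they imply $x\le c$. Indeed, if $c_e<\min(b_i,b_j)$ for $e=ij$, then $\{e\}$ is a tooth for the handle $\{i\}$. For bipartite $G$, integrality now shows that the feasible region of (\ref{eq.primal}) is the convex hull of the $b$-matchings.
\end{proof}

By Carath\'eodory's theorem, each core imputation is the payoff of a dual solution with at most $|N|+|E|$ non-zero variables. It therefore has a short certificate.

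\begin{example}\label{ex.source}
The unconstrained example of \cite{Vaz22} has players $u_1,u_2,v_1,v_2$ of capacities $2,1,2,1$, and edges $u_1v_1,u_1v_2,u_2v_2$ of weights $1,3,1$. Its core is the set of vectors
\[(3-\lambda-\theta,\ 0,\ \lambda,\ 1+\theta),\qquad 0\le\lambda,\theta\le1.\]
The ordinary dual gives only the point $(2,0,0,2)$. Let $B$ and $B'$ have tooth $\{u_1v_2\}$ and handles $\{u_1\}$ and $\{u_1,v_1\}$ respectively. The general core imputation is the payoff of $\pi_{u_1}=1-\lambda$, $\pi_{v_2}=1+\theta$, $z_B=1-\theta$, $z_{B'}=\lambda$.
\end{example}

\subsection{The second question: Allocations made to players and teams}

\begin{definition}
Player $i$ is \emph{always saturated} if $x(\delta(i))=b_i$ in every optimal solution of (\ref{eq.primal}). Blossom $B$ is \emph{essential} if $x(E_B)=|H_B|$ in every optimal solution. Team $e$ is \emph{usable} if $x_e>0$ in some optimal solution.
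\end{definition}

In a bipartite game, Theorem~\ref{thm.core} lets us read ``optimal solution'' as ``maximum weight $b$-matching''.

\begin{theorem}\label{thm.paid}
The following hold in every thin game with a non-empty core.
\begin{enumerate}
\item A player is paid sometimes if and only if the player is always saturated or lies in the handle of an essential blossom.
\item A team $e=ij$ is always fair if and only if all of the following hold:
\begin{enumerate}
\item $e$ is usable;
\item each end of $e$ that is always saturated has capacity $c_e$;
\item for each essential blossom $B$, the number of ends of $e$ in $H_B$ is $c_e$ if $e\in E_B$, and zero otherwise.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
By strict complementarity, some optimal dual has $\pi_i>0$ exactly when $i$ is always saturated. Some optimal dual has $z_B>0$ exactly when $B$ is essential, and some has $\mu_e>0$ exactly when $e$ is not usable. The first part now follows from Theorem~\ref{thm.core} and the formula for the payoff.

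For the second part, note that $p(\{i,j\})=c_ew_e$. Apply (\ref{eq.identity}) to the configuration on $\{i,j\}$ that uses $e$ exactly $c_e$ times. The left side is the overpayment of the team, and every term on the right is non-negative. So the team is always fair if and only if each term vanishes for every optimal dual. For the terms in $\mu$, $\pi$ and $z$, these are conditions (a), (b) and (c).
\end{proof}

\begin{remark}
If $b\equiv1$ there are no blossoms. For bipartite graphs we recover the theorems of \cite{Vaz22} on players and teams. For general graphs, the two implications proved there become equivalences once optimal matchings are replaced by optimal fractional matchings.
\end{remark}

\begin{example}
Neither naive extension of the criterion for the assignment game is correct. In Example~\ref{ex.source}, no optimal $b$-matching saturates $v_1$, yet $v_1$ is paid sometimes because $B'$ is essential. Next take $K_{2,2}$ with unit weights and sides $\{q,u\}$ and $\{v,v'\}$, where $b_q=2$ and the other capacities are one. Every optimal $b$-matching covers $q$. However, the coalition $\{q,v,v'\}$ forces $y_u=0$, and then $y_v=y_{v'}=1$. So $q$ is never paid.
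\end{example}

\section{The Core of Non-Degenerate Bipartite $b$-Matching Games}

We now allow arbitrary capacities. The next lemma is used here and in the reductions.

\begin{lemma}\label{lem.tools}
Consider a $b$-matching game with a non-empty core.
\begin{enumerate}
\item Let $i\ne j$. Suppose every always fair coalition containing $i$ contains $j$. Then every always fair coalition containing $j$ contains $i$. In particular, $j$ is paid sometimes.
\item Let $S_1,\dots,S_m$ be fairly paid in a core imputation $y^0$ with $y^0_q=0$. If $q$ lies in $R-1$ of them and every other player lies in $R$ of them, then $q$ is never paid.
\end{enumerate}
\end{lemma}

\begin{proof}
By averaging, some core imputation overpays every coalition that is not always fair. Under the hypothesis of the first part, it stays in the core when a small amount is moved from $i$ to $j$. It then overpays every coalition that contains $j$ but not $i$, including $\{j\}$.

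For the second part, every core imputation $y$ satisfies
\[R\,p(N)-y_q=\sum_ky(S_k)\ge\sum_kp(S_k)=\sum_ky^0(S_k)=R\,p(N).\qedhere\]
\end{proof}

\begin{theorem}\label{thm.nondeg}
Suppose a bipartite game, constrained or unconstrained, has a unique maximum weight $b$-matching $x$. Let $G_x$ be the graph on $N$ formed by the edges that $x$ uses. A coalition is always fair if and only if it is a union of components of $G_x$. Consequently, a player is paid sometimes if and only if $x$ matches that player, and the dimension of the core is $|N|$ minus the number of components of $G_x$.
\end{theorem}

\begin{proof}
The worths of the components add up to $p(N)$, so any union of components is always fair. We must show that an always fair coalition never separates the ends of an edge of $G_x$. By integrality, $x$ is the unique optimum of the ordinary LP relaxation.

In the constrained game, take a strictly complementary optimal dual, with variables $\pi_i$ for the players and $z_e$ for the constraints $x_e\le1$. Then $z_e>0$ on the edges of $G_x$. Put $y_i=b_i\pi_i+z(\delta(i))/2$, so that $y(N)=p(N)$. For a $b$-matching $x'$ of $G[S]$, dual feasibility gives
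\[w\cdot x'\le\sum_{i\in S}b_i\pi_i+z(E[S])=y(S)-z(\delta(S))/2.\]
So $y$ is in the core, and it overpays every coalition that separates an edge of $G_x$.

In the unconstrained game, $G_x$ contains no cycle and no path between two unsaturated players. Otherwise $x$ could be perturbed alternately along it in both directions, contradicting uniqueness. Root each tree of $G_x$ at its unsaturated player if it has one, and arbitrarily if not. Take a strictly complementary optimal dual $\pi$, with edge slacks $\mu$, and put $y_i=b_i\pi_i$. For a $b$-matching $x'$ of $G[S]$,
\[y(S)-w\cdot x'=\sum_{i\in S}\pi_i\bigl(b_i-x'(\delta(i))\bigr)+\sum_e\mu_ex'_e.\]
Thus $y$ is in the core. Moreover, if $S$ is always fair and $x'$ is optimal for $S$, then $x'$ uses only edges of $G_x$ and saturates every non-root player of $S$.

We claim that for each non-root $i$ with parent $j$, every such $S$ contains both or neither of $i,j$, and that $x'_{ij}=x_{ij}$ when it contains both. We use induction from the leaves. If $i\in S$, then $x'$ agrees with $x$ on the edges from $i$ to its children. Both saturate $i$, so $x'_{ij}=x_{ij}>0$ and $j\in S$. Lemma~\ref{lem.tools}(1) gives the reverse implication, which proves the claim.

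Finally, $q$ is never paid exactly when $\{q\}$ is always fair, and the equations of the always fair coalitions define the affine hull of the core.
\end{proof}

\section{The Core of Bipartite $b$-Matching Games with Prescribed Capacities}

\subsection{The third question: A dichotomy}

Fix a version of the game and non-empty finite sets $C_U,C_V$ of positive integers. We consider the class of bipartite games whose capacities lie in $C_U$ on $U$ and in $C_V$ on $V$. The problem \Mem{} asks whether a given imputation is in the core. The problem \Paid{} asks whether a given player is paid sometimes.

In the unconstrained bipartite game, multiplying all capacities by an integer multiplies every worth by that integer, by integrality. This only rescales the core. Accordingly, let $\gamma=\gcd(C_U\cup C_V)$ for the unconstrained game and $\gamma=1$ for the constrained game, and put
\[\alpha=(\max C_U)/\gamma,\qquad\beta=(\max C_V)/\gamma.\]

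\begin{theorem}\label{thm.dich}
The following hold for every such class.
\begin{enumerate}
\item If $(\alpha-1)(\beta-1)\le1$, then every game becomes thin when its capacities are divided by $\gamma$, and \Mem{} and \Paid{} are in P.
\item If $(\alpha-1)(\beta-1)\ge2$, then \Mem{} is co-NP-complete in both versions.
\item If $(\alpha-1)(\beta-1)\ge2$, then \Paid{} is co-NP-complete for the constrained game, even on instances with exactly two maximum weight $b$-matchings.
\item If $\min(\alpha,\beta)\ge2^{22}$, then \Paid{} is co-NP-complete for the unconstrained game.
\end{enumerate}
All the hardness results hold with integer weights at most $12$.
\end{theorem}

After scaling we may assume $\gamma=1$. We prove the upper bounds here, and hardness in Sections~\ref{sec.con} and~\ref{sec.uncon}. In parts 2 and 3 we may assume by symmetry that $\alpha\ge2$ and $\beta\ge3$.

\begin{proof}[Proof of the upper bounds]
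Thinness in part 1 is immediate. To separate over $K$, first check non-negativity, the degree inequalities and the handles in $N_3$ directly. The inequalities with an empty tooth follow from these. For each $e=ij$ with $c_e=1$ and $i\in N_2$, minimize $s(H)-x(E[H])-x_e$ over $i\in H\subseteq N_2-j$. For each $a\in N_1$, minimize $s(H)-x(E[H+a])$ over $H\subseteq N_2$. These functions are submodular, so this takes polynomial time \cite{GLS88}.

By the equivalence of separation and optimization \cite{GLS88}, we can minimize $y\cdot s-w\cdot x$ over $K\cap\{s\le\one_N\}$. By Lemma~\ref{lem.cone}, the minimum is negative exactly when $y$ violates a core inequality, and a minimizer then gives a hyperplane separating $y$ from the core. Hence we can test membership, and also maximize $y_q$ over the core, in polynomial time.

For arbitrary capacities, $p(S)$ is computable in polynomial time, so \Mem{} is in co-NP. By LP duality, $q$ is never paid if and only if there are $\lambda_S\ge0$ and $R$ with
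\[\one_{\{q\}}+\sum_S\lambda_S\one_S=R\,\one_N,\qquad\sum_S\lambda_Sp(S)=R\,p(N).\]
A basic solution has at most $|N|+1$ non-zero entries and polynomial size. So \Paid{} is in co-NP.
\end{proof}

\subsection{The Constrained Game}\label{sec.con}

We prove part 3 and the constrained case of part 2 by one reduction. The source problem is \textsc{Positive One-in-Three SAT}, which is NP-complete \cite[Problem LO4]{GJ79}. An instance is a non-empty list of clauses, each a triple of variables. A \emph{solution} makes exactly one variable of each clause true.

\paragraph{The word.}
The letters are the variables, a letter $k$ for each clause, and three further letters $o,t,r$. A clause $(a_1,a_2,a_3)$ with letter $k$ gives two \emph{triples}, $(a_1,k,a_2)$ and $(a_3,t,k)$. The word $\Omega$ begins with $o\,t\,r$ and continues with one segment
\[o\,o\ \ell_1\ell_2\ell_3\ o\,o\ \ell_3\ell_2\ell_1\]
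for each triple $(\ell_1,\ell_2,\ell_3)$. The letters $o,t,r$ occur an odd number of times and all others an even number of times. In particular, $\Omega$ has odd length.

\paragraph{The game.}
Form an even cycle consisting of a player $q\in U$ followed by one player, called a \emph{port}, for each position of $\Omega$. All players of $U$ will have capacity $\alpha$, and all players of $V$ capacity $\beta$.

For a letter with $m$ ports, add a path on $2m-1$ new players, $m$ of which are in $V$. Join these $m$ players to the $m$ ports, one each: directly if the port is in $U$, and through a new player of $U$ otherwise. Attach $b_i-2$ new pendant players to each port $i$. Call all the edges off the cycle \emph{ties}. They form one tree for each letter, called its \emph{block}.

Each port $i$ meets $b_i-1$ ties, and no tie joins two ports. Every other player has degree at most its capacity. The two edges at $q$ have weight $1$ and all other edges have weight $2$.

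For a tie $e$, let $z_e\in\{1,2\}$ be its number of ends that are not ports. Let $y^0$ give $b_i$ to each port $i$, and in addition $z_e/2$ to each end of each tie $e$. Note that $y^0_q=0$. For a $b$-matching $x$ of $G[S]$,
\[y^0(S)-w\cdot x=\sum_{\text{ports }i\in S}\bigl(b_i-x(\delta(i))\bigr)+\sum_{\text{ties }e}z_e\Bigl(\frac{|e\cap S|}2-x_e\Bigr).\]
Every term is a non-negative multiple of $1/2$. Hence $S$ is fairly paid in $y^0$ if and only if
\begin{quote}
$(*)$\quad $S-q$ is a union of blocks, and some set of cycle edges of $G[S]$ meets each port of $S$ exactly once.
\end{quote}
Every other coalition is overpaid by at least $1/2$. For $S=N$ there are exactly two such edge sets, the two perfect matchings of the cycle. So $y^0$ is in the core, and there are exactly two maximum weight $b$-matchings.

Let $d$ equal $+1$ at $q$ and at the first port, $-1$ at the second and third ports, and $0$ elsewhere. Then $y=y^0+d/4$ is an imputation with $y_q>0$. The next lemma completes both reductions.

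\begin{lemma}
If the instance has no solution, then $y$ is in the core. If it has a solution, then $q$ is never paid.
\end{lemma}

\begin{proof}
Suppose there is no solution. Since $d(S)\ge-2$ for all $S$, it suffices to prove $d(S)\ge0$ when $S$ satisfies $(*)$. Write $[\ell]=1$ if $S$ contains the block of $\ell$, and $[\ell]=0$ otherwise. Define $[q]$ likewise. Then $d(S)=[q]+[o]-[t]-[r]$.

Suppose $[o]=0$. Each triple occurs between two copies of $o$, so its outer ports can be matched only to its middle port. Therefore $[\ell_2]=[\ell_1]+[\ell_3]$, and every clause satisfies $[a_1]+[a_2]+[a_3]=[t]$. As there is no solution, $[t]=0$. The port of $r$ lies between ports of $t$ and $o$, so $[r]=0$ too. Hence $d(S)\ge0$.

Suppose $[o]=1$. Then $d(S)\ge0$ is clear unless $[t]=[r]=1$. In that case $S$ has an odd number of ports, so $(*)$ forces $q\in S$, and $d(S)=0$.

Now suppose there is a solution. Assign to each letter an edge of the triangle on $\{0,1,2\}$:
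\begin{itemize}
\item $\{0,1\}$ to $r$ and to the true variables;
\item $\{1,2\}$ to $t$ and to the letters of the clauses in which $a_1$ or $a_2$ is true;
\item $\{0,2\}$ to all other letters, including $o$.
\end{itemize}
We claim that $\Omega$ spells a closed walk from $0$. The prefix $o\,t\,r$ gives $0,2,1,0$. Started at $0$, the triples give the following walks.
\[\begin{array}{c|cc}
\text{true variable}&(a_1,k,a_2)&(a_3,t,k)\\\hline
a_1&0,1,2,0&0,2,1,2\\
a_2&0,2,1,0&0,2,1,2\\
a_3&0,2,0,2&0,1,2,0
\end{array}\]
Each ends at $0$ or $2$, and $o\,o$ is a closed walk from either of these. The reversed triple then leads back to $0$. This proves the claim.

Color the cycle edges in order, starting at $q$, by the successive vertices of this walk. Both edges at $q$ get color $0$. The two cycle edges at a port get the two colors assigned to its letter. For $j=0,1,2$, let $S_j$ be the union of the blocks whose assigned edge contains $j$, together with $q$ if $j=0$. The edges of color $j$ show that $S_j$ satisfies $(*)$. Player $q$ lies in one of these three coalitions and every other player lies in two. By Lemma~\ref{lem.tools}(2), $q$ is never paid.
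\end{proof}

\subsection{The Unconstrained Game}\label{sec.uncon}

Ties are no longer available, since a coalition can use an edge repeatedly. We first show that only the largest allowed capacities matter.

\begin{lemma}\label{lem.lift}
Let $\gcd(C_U\cup C_V)=1$. An unconstrained game with capacities at most $\alpha$ on $U$ and at most $\beta$ on $V$ can be converted in polynomial time into one with capacities in $C_U$ and $C_V$, using the same set of weights. The conversion preserves the answer to \Mem{}, for a correspondingly modified imputation. It also preserves the answer to \Paid{} for any player whose capacity was already allowed.
\end{lemma}

\begin{proof}
Let $W$ be the largest weight. A \emph{step} raises the capacity of a player $i$ by some $m$, and attaches to $i$ a new player $\ell$ of capacity $m$ by an edge of weight $W$. Let $p'$ be the new worth function. If a $b$-matching uses $i\ell$ fewer than $m$ times, we can add a copy of $i\ell$, dropping one use of another edge at $i$ if necessary, without losing weight. Hence $p'(S+\ell)=p(S)+mW$ whenever $i\in S\subseteq N$. For coalitions without $i$, player $\ell$ contributes nothing.

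Given a core imputation of the old game, add $mW$ to the share of $i$ and give $\ell$ nothing. Since $p'$ is monotone, the result is in the new core. Conversely, given $y'$ in the new core, give $i$ the amount $y'_i+y'_\ell-mW$ and keep the other shares. The result is in the old core. So a step preserves \Mem{}, and preserves \Paid{} for the old players other than $i$.

Let $R_U\supseteq C_U$ and $R_V\supseteq C_V$ be the smallest sets such that $k-m\in R_U$ whenever $k\in R_U$, $m\in R_V$ and $k>m$, and likewise with the sides exchanged. A player whose capacity lies in the set for its side can be given an allowed capacity by a bounded number of steps. Indeed, raise $k-m$ to $k$, and treat that player and the new one by induction on the derivations of $k$ and $m$.

Let $m$ be the least element of $R_U\cup R_V$, say $m\in R_U$. Subtracting $m$ repeatedly from any element of $R_V$ leaves an element in $[1,m]$, which must be $m$. So $m\in R_V$, and $m$ divides all of $R_V$. In the same way $m$ divides all of $R_U$, and hence $m=1$. It follows that $R_U=\{1,\dots,\alpha\}$ and $R_V=\{1,\dots,\beta\}$.
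\end{proof}

Both remaining reductions start from the forbidden pairs problem of Gabow, Maheshwari and Osterweil \cite{GMO76}, in the following form. We are given a bipartite graph $\Gamma$ with sides $X,Y$, distinct vertices $s,t\in X$, and disjoint pairs $(h,g)\in X\times Y$. Paired vertices have degree two and differ from $s,t$. An $s$--$t$ path is \emph{good} if it contains at most one vertex of each pair.

Deciding whether a good path exists is NP-hard. Given a 3SAT formula, form a chain of stages from $s$ to $t$, one for each variable and each clause, with consecutive stages sharing a vertex of $X$. A variable stage consists of two parallel paths, one for each literal. The path of a literal contains a separate vertex of $Y$ for each occurrence of that literal, and traversing it sets the literal to false. A clause stage consists of three parallel paths of length four, one for each occurrence in the clause. The middle vertex of each is paired with the vertex of $Y$ for that occurrence. A good path is then a truth assignment together with a true literal in each clause.

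\subsubsection{Core membership}

\begin{proof}[Proof of Theorem~\ref{thm.dich}(2) for the unconstrained game]
By Lemma~\ref{lem.lift}, it suffices to use capacities at most $2$ on $U$ and at most $3$ on $V$. Pair each unpaired vertex of $\Gamma$ with a new isolated vertex on the opposite side. Put $X$ in $U$ and $Y$ in $V$, and give the edges of $\Gamma$ weight $10$. Extend each pair $(h,g)$ by three new players to a \emph{gadget}, the path $h,a,m,g,\ell$, with edges of weight $12$ and the following data.
\[\begin{array}{c|ccccc}
&h&a&m&g&\ell\\\hline
b&2&3&2&3&2\\
d&-4&3&0&1&0\\
y=6b+d&8&21&12&19&12
\end{array}\]
Finally, attach players $s',t'\in V$ of capacity one to $s,t$ by edges of weight $5$, and put $y_{s'}=y_{t'}=0$.

Prices of $6$ on gadget players and $0$ on $s',t'$ are feasible for the ordinary dual, with value $72$ per gadget. Using the edges of each gadget $2,1,1,2$ times attains this value. So $y$ is an imputation. We show that it is outside the core exactly when a good path exists.

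Let $x$ be a $b$-matching of $G[S]$. For a vertex $i$ of $\Gamma$, let $k_i$ be the total of $x$ on the non-gadget edges at $i$. Let $\nu\le2$ be the total of $x$ on $ss'$ and $tt'$. Define the \emph{cost} of a gadget $Q$ to be
\[6\sum_{i\in S\cap Q}\bigl(b_i-x(\delta(i))\bigr)+d(S\cap Q)+2k_h.\]
Since $12=6+6$, $10=6+6-2$ and $5=6-2+1$, we have
\begin{equation}\label{eq.cost}
y(S)-w\cdot x=(\text{total cost of the gadgets})-\nu.
\end{equation}

If some player of $S\cap Q$ is unsaturated, the cost of $Q$ is at least $6-4=2$. Otherwise, split $S\cap Q$ into \emph{pieces}, the components formed by the gadget edges in use. If $a\in S$, then $(x_{ha},x_{am})$ is $(1,2)$ or $(2,1)$, and the second case forces $x_{mg}=1$. If $a\notin S$, then each of $m,\ell$ that is in $S$ takes two units of $g$, so at most one of them is in $S$. The possible pieces, with their contributions to the cost, are therefore these.
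\[\begin{array}{c|ccccccc}
\text{piece}&hamg\ell&h&hamg&ham&g&mg&g\ell\\\hline
k_h&0&2&0&1&-&-&-\\
k_g&0&-&2&-&3&1&1\\
\text{cost}&0&0&0&1&1&1&1
\end{array}\]
So the cost of $Q$ is the number of odd values among $k_h,k_g$. Also, $k_h=k_g=2$ is impossible, because the two pieces it requires overlap.

Suppose (\ref{eq.cost}) is negative. Then every gadget player of $S$ is saturated, and fewer than $\nu$ of the values $k_i$ are odd. Counting degrees in the non-gadget edges shows that the number of odd values has the parity of $\nu$. Hence $\nu=2$ and every $k_i$ is $0$ or $2$. The non-gadget edges in use therefore contain an $s'$--$t'$ path. Its part in $\Gamma$ is good, since $k_h=k_g=2$ never occurs.

Conversely, take a good path. Let $S$ consist of $s'$, $t'$, the piece $h$ for each of its vertices in $X$, and the piece $hamg$ for each of its vertices in $Y$. These pieces are disjoint. Use $ss'$, $tt'$ and the edges of the path once, and the edges of each piece $hamg$ with multiplicities $2,1,1$. Then (\ref{eq.cost}) equals $-1$.
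\end{proof}

\subsubsection{Players who are paid sometimes}

Call a set of vertices \emph{perfect} if some unconstrained $b$-matching of the subgraph it induces saturates all of it.

\begin{lemma}\label{lem.perfect}
Given a bipartite graph $G'$ with capacities $b'\le8$ and a vertex $r\in U$ of capacity one, it is NP-hard to decide whether $r$ lies in a perfect set.
\end{lemma}

\begin{proof}
Put all vertices of $\Gamma$ in $V$, with capacity $8$ if paired and $2$ otherwise. Subdivide each edge by a vertex of capacity $2$. Give each pair a new common neighbor of capacity $6$. Attach vertices $r,r'$ of capacity one to $s,t$.

A good path gives a perfect set containing $r$. Use each edge of the corresponding $r$--$r'$ path once, and match each paired vertex on it six times to its new neighbor.

Conversely, let $T\ni r$ be perfect. A paired vertex of $T$ receives at most four units from subdividing vertices, and so at least four from its neighbor of capacity $6$. Hence $T$ contains at most one vertex of each pair. Only $r$ and $r'$ have odd capacity, so the edges used an odd number of times contain an $r$--$r'$ path in $T$. This path cannot pass through a vertex of capacity $6$, since it would then contain a pair. It therefore gives a good path.
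\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.dich}(4)]
Take an instance of Lemma~\ref{lem.perfect} and put $k_i=2b'_i$.

\emph{The game.} Keep $r$, now with capacity $k_r=2$. Add players $\sigma\in U$ and $\tau\in V$ of capacity one, a player $q\in V$ of capacity $\beta$, and the edges $\sigma\tau$, $\sigma q$ and $rq$.

Replace each $i\in U-r$ of $G'$ by a gadget $Q_i$, defined as follows with $k=k_i$. It consists of \emph{couples} $P_j=\{u_j,v_j\}$ for $1\le j\le k+1$, where $u_j\in U$ and $v_j\in V$. With $M_j=2^jk$, the capacities are
\[b(u_j)=M_j+1,\quad b(v_j)=M_j\quad(j\le k),\qquad b(u_{k+1})=M_{k+1},\quad b(v_{k+1})=M_{k+1}+k.\]
The gadget contains the path $u_1,v_2,u_2,\dots,v_k,u_k,v_1$, the edge $u_{k+1}v_1$, and the edges $u_jv_{k+1}$ for all $j\le k+1$. Join $v_{k+1}$ to $\sigma$, and attach the edges of $G'$ at $i$ to $u_1$. For a vertex of $G'$ in $V$, use the same gadget with the sides exchanged and with $\tau$ in place of $\sigma$.

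All capacities other than $b_q$ are at most $2^{17}\cdot16+16<2^{22}$, and $b_q$ is allowed. So Lemma~\ref{lem.lift} applies, and it suffices to show that $q$ is never paid exactly when $r$ lies in a perfect set of $G'$.

Give the two edges at $q$ weight $1$ and all other edges weight $2$. Let $y^0$ pay nothing to $q$, and pay every other player its capacity. For a $b$-matching $x$ of $G[S]$, the difference $y^0(S)-w\cdot x$ is the unused capacity of $S-q$. Call $S$ \emph{tight} if some $b$-matching of $G[S]$ saturates $S-q$. The tight coalitions are exactly those fairly paid in $y^0$.

The coalitions $\{\sigma,\tau\}$, $\{r,q\}$ and $\{r,\sigma,q\}$ are tight. So are $Q_i$ and, for $j\le k$, the coalition $(Q_i-P_j)+\sigma$, with $\tau$ in place of $\sigma$ if $i\in V$. To see this, for each couple $P_l$ present with $2\le l\le k$, use $u_lv_l$ exactly $M_l$ times and $u_lv_{k+1}$ once. If $P_1$ is present, match all of $u_1$ to $v_{k+1}$ and all of $v_1$ to $u_{k+1}$. Match the rest of $u_{k+1}$ to $v_{k+1}$. If a couple is missing, $\sigma$ or $\tau$ supplies the last unit of $v_{k+1}$. In particular $N$ is tight, so $y^0$ is in the core.

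\emph{Suppose $r$ lies in a perfect set $T$.} Then
\[S^*=\{r\}\cup\bigcup_{i\in T-r}(Q_i-P_{k_i+1})\]
is tight. Indeed, double a $b'$-matching that saturates $T$. In each of these gadgets, use the path edge following $u_j$ exactly $k+j$ times for $1\le j\le k$, and use $v_ju_j$ exactly $M_j-(k+j-1)$ times for $2\le j\le k$.

Take $S^*$ once and $\{r,\sigma,q\}$ twice. For each $i\in T-r$ and $j\le k_i$, take once the tight coalition above that consists of $Q_i-P_j$ and $\sigma$ or $\tau$. Within each gadget, all players are now covered equally often. So are $\sigma$ and $\tau$, because $b'(T\cap U)=b'(T\cap V)$ and $k_r=2$. Player $r$ is covered three times and $q$ twice. Adding copies of the $Q_i$, of $\{\sigma,\tau\}$ and of $\{r,q\}$, we can cover $q$ exactly $R-1$ times and every other player $R$ times, for a large $R$. By Lemma~\ref{lem.tools}(2), $q$ is never paid.

\emph{Suppose $r$ lies in no perfect set.} Let $S$ be always fair. Then $S$ is tight, so some $b$-matching $x$ of $G[S]$ saturates $S-q$. For a vertex $i$ of $G'$, let $f_i$ be the total of $x$ on the edges of $G'$ at $i$. For $i\ne r$, let $\eta_i\in\{0,1\}$ be the value of $x$ on the edge from $Q_i$ to $\sigma$ or $\tau$. Counting inside $Q_i$ gives
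\begin{equation}\label{eq.balance}
\sum_{u_j\in S}b(u_j)-\sum_{v_j\in S}b(v_j)=f_i-\eta_i\ge-1.
\end{equation}

We show by downward induction on $j$ that no always fair coalition splits $P_j$. Assume this for all larger indices. If $v_j\in S$ and $u_j\notin S$, the left side of (\ref{eq.balance}) is at most
\[k-M_j+\sum_{l<j}M_l=-k\le-2,\]
a contradiction. So $v_j\in S$ implies $u_j\in S$, and Lemma~\ref{lem.tools}(1) gives the converse.

Let $J$ be the set of indices of the couples of $Q_i$ that lie in $S$. If $k+1\in J$, the left side of (\ref{eq.balance}) is at most zero, so $f_i\le\eta_i$. If $k+1\notin J$, then $\eta_i=0$ and $f_i=|J|$. In this case we claim that $f_i\in\{0,k\}$. If $f_i>0$, then $u_1\in S$, and so $1\in J$. Suppose some index in $\{2,\dots,k\}$ is missing from $J$, and let $j$ be the largest. The players $v_{j+1},\dots,v_k,v_1$ can be matched only to $u_{j+1},\dots,u_k$. This requires $M_1\le k-j$, which is false. The claim follows.

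Now assume $r\in S$ and $q\notin S$, so that $f_r=2$. Let $T=\{i:f_i=k_i\}$, which contains $r$. Outside $T$ we have $f_i\le\eta_i$, and the $\eta_i$ add up to at most one on each side of $G'$. So the total of $x$ on the edges of $G'[T]$ is at least $2m-1$, where $m=\max\{b'(T\cap U),b'(T\cap V)\}$. Halving gives a fractional $b'$-matching of $G'[T]$ of size at least $m-1/2$. By integrality there is an integral one of size at least $m$, and so $T$ is perfect. This contradicts our supposition.

Thus every always fair coalition containing $r$ contains $q$. By Lemma~\ref{lem.tools}(1), $q$ is paid sometimes.
\end{proof}

\begin{corollary}
Assume NP${}\ne{}$co-NP. In either version, the core imputations of the class given by $C_U,C_V$ have certificates of polynomial size, checkable in polynomial time, if and only if $(\alpha-1)(\beta-1)\le1$. When they do, optimal solutions of LP (\ref{eq.dual}) for the scaled game serve as the certificates.
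\end{corollary}

\begin{proof}
If $(\alpha-1)(\beta-1)\le1$, apply Theorem~\ref{thm.core} and the observation following its proof. Otherwise, by Theorem~\ref{thm.dich}(2), such certificates would put a co-NP-complete problem in NP.
\end{proof}

\section{Discussion}

Theorem~\ref{thm.dich} leaves one case undecided: the problem \Paid{} for the unconstrained game when $(\alpha-1)(\beta-1)\ge2$ and $\min(\alpha,\beta)<2^{22}$. We have not tried to optimize the constant. However, our gadget relies on capacities of very different sizes, so the case $(\alpha,\beta)=(2,3)$ appears to need another idea. Could \Paid{} be easy there, although \Mem{} is hard?

Our dichotomy restricts the capacities and allows every bipartite graph. It would also be useful to know for which restricted graphs, such as planar ones, a natural dual describes the entire core at larger capacities.

Finally, the algorithms in Theorem~\ref{thm.dich}(1) use the ellipsoid method. Given one maximum weight $b$-matching of a thin bipartite game, is there a fast combinatorial way to find all players lying in the handles of essential blossoms?

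\end{document}
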